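# LOWER BOUNDS FOR RANDOMIZED MANIFOLD METHODS IN CONVEX PROGRAMMING

Claude

*Autonomous unpublished manuscript*

This paper considers methods which solve a convex program by repeatedly fixing variables at zero and minimizing over the rest. The objective is a smooth black box. Every restricted problem is assumed to have a solution with at most $d$ positive variables, and the method may work with at most $r$ variables at a time.

No rule for choosing these variables, deterministic or randomized, is polynomial when $r$ is close to $d$. If $r$ exceeds $d$ by at most a fixed multiple of $d^{3/4}$, then $2^{\Omega(d^{1/4})}$ cycles may be needed to locate the solution. This bound uses a prescribed choice among the optimal solutions of each restricted problem. For strongly convex objectives, where there is no such choice, a superpolynomial bound is proved for every $r=d^{1+o(1)}$ with $r\ge d$. The first construction also shows that every randomized algorithm for abstract LP-type problems of dimension $d$ needs $2^{\Omega(d^{1/4})}$ primitive operations.

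## 1. Introduction

A standard way to treat a large program is to hold some of its inequalities as equations and minimize over the resulting manifold. The multipliers are then used to choose another manifold. This strategy is known as restriction or manifold optimization (Geoffrion [1], Zangwill [2]).

Grigoriadis [3] based a method for structured nonlinear programs on it. He stressed that the strategy pays only if the problems solved have far fewer variables than the original one. He proved finiteness by showing that no manifold recurs [3, theorem 4.1], which bounds the number of cycles only by the number of manifolds. We ask whether a better choice of manifolds can make this number polynomial while the restricted problems are kept small.

We study the question under a hypothesis favorable to restriction: every restricted problem has a solution with at most $d$ positive variables. The program is then an LP-type problem of dimension at most $d$ in the sense of Sharir and Welzl [4], and two upper bounds are known.

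(a) Clarkson's method [5] takes an expected $O(d\log n)$ cycles for $n$ variables, with $6d^2$ variables in each restricted problem.

(b) With only $d+1$ variables in each, the methods of Kalai [6], Matoušek, Sharir and Welzl [7] and Gärtner [8] give bounds whose superpolynomial part is $\exp O(\sqrt{d\log d})$.

The lower bounds known to us are of three kinds. Superpolynomial bounds hold for particular randomized rules (Matoušek [9], Matoušek and Szabó [10], Friedmann, Hansen and Zwick [11]). Gärtner [8] has an exponential bound for deterministic algorithms, in a model where the oracle need only return some improvement. Schurr and Szabó [12] have an almost quadratic bound for deterministic algorithms on unique sink orientations. We know of no earlier superpolynomial bound valid for all randomized algorithms, either for restriction or for LP-type problems.

Two such bounds are proved here, for methods which visit only feasible points with at most $r$ positive variables.

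1. For smooth convex objectives and $r=d+\Theta(d^{3/4})$, the number of cycles is $2^{\Omega(d^{1/4})}$, ties in the restricted problems being resolved in a prescribed way (theorem 4.1). The corresponding bound for LP-type problems shows that (b) cannot be made polynomial, or even quasi-polynomial (corollary 6.1).

2. For smooth strongly convex objectives and $r=\lambda d$, $1\le\lambda\le d^{0.01}$, the number of cycles is $\exp\Omega\big(\log^2 d/\log(\lambda\log d)\big)$ (theorem 5.1).

The idea of both proofs is as follows. A cycle reveals a set of variables with negative multipliers, and the solution must use one of them. A hidden random support meets any given large set with high probability, so a large set reveals almost nothing. We arrange that small sets appear only after a long succession of independent random stages. The difficulty is that a solution with $d$ positive variables must satisfy all the earlier stages at once. This is achieved by placing the stages in a tree, in which each stage takes over the requirements of its descendants.

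Section 2 states the problem and the class of methods. Section 3 reduces the question to a combinatorial one. The two constructions are given in sections 4 and 5, and their consequences and limits in section 6. *Appendix 1* records the probability estimates used.

## 2. The nonlinear problem (*P*)

Let $I=\{1,\dots,n\}$ and $X=[0,1]^n$, and let $f$ be convex and infinitely differentiable on $\mathbb R^n$. The problem is:

*P*: Find $x^*$ such that
$$f(x^*)=\min\{f(x)\mid x\in X\}. \tag{2.1}$$

For $S\subseteq I$ the restricted problem, named after its counterpart in [3], is:

*MEP*$(S)$: Find $z$ such that
$$f(z)=\min\{f(x)\mid x\in X;\ x_i=0 \text{ for } i\notin S\}. \tag{2.2}$$

*Definition 2.1:* *P* is *$d$-sparse* if every *MEP*$(S)$ has an optimal solution with at most $d$ positive components. □

*Definition 2.2:* A *method of width $r$* obtains information on $f$ only through *cycles* of two kinds.

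1. It names a set $S$ with $|S|\le r$. It receives an optimal solution of *MEP*$(S)$, together with the value and all derivatives of $f$ there.
2. It names a point of $X$ with at most $r$ positive components. It receives the value and all derivatives of $f$ there.

Between cycles it may use random choices, unlimited memory and unlimited computation. It *succeeds* if its output $\hat x$ satisfies $\|\hat x-x^*\|_\infty<1/4$. □

Derivatives are taken with respect to all $n$ variables, so all multipliers are available. In every problem below $x^*$ is unique. When *MEP*$(S)$ has several optimal solutions, the one to be returned is specified with the problem, and it has at most $d$ positive components.

We write $1_B$ for the indicator vector of $B$, and $x(V)=\sum_{i\in V}x_i$. Integer vectors are compared lexicographically.

## 3. The method

We first isolate the combinatorial content of a cycle.

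*Definition 3.1:* A *ranking* on $I$ assigns to each $S\subseteq I$ an *answer* $(\rho(S),V(S),B(S))$. Here $\rho(S)$ is an integer vector of fixed length, $V(S)$ and $B(S)$ are subsets of $I$, and the following hold.

(R1) $B(S)\subseteq S\subseteq I\setminus V(S)$.

(R2) $\rho(B(S))=\rho(S)=\rho(I\setminus V(S))$.

(R3) If $S'\subseteq S$ then $\rho(S')\le\rho(S)$, and equality implies $V(S')=V(S)$.

(R4) All $S$ with $V(S)=\emptyset$ have the same set $B(S)=B^*$.

The ranking has *dimension at most $d$* if $|B(S)|\le d$ for all $S$. It is *nondegenerate* if equality in (R3) also implies $B(S')=B(S)$. A *query* is a request for one answer. □

The set $B(S)$ will be the support of the solution of *MEP*$(S)$, and $V(S)$ the set of negative multipliers. A larger $\rho(S)$ will mean a lower function value.

The function in the next theorem is a smoothed maximum with graded constant terms, a device familiar from Nemirovski and Yudin [13].

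*Theorem 3.1:* Let $\mathcal R$ be a finite family of rankings on $I$ of dimension at most $d$. To each member one can attach a convex $f\in C^\infty(\mathbb R^n)$ with the following properties.

(i) For every $S$, the point $\frac12 1_{B(S)}$ solves *MEP*$(S)$. Hence *P* is $d$-sparse.

(ii) The point $\frac12 1_{B^*}$ is the only solution of *P*.

(iii) If all members of $\mathcal R$ are nondegenerate, $f$ is strongly convex.

(iv) If the solutions in (i) are the ones returned, any cycle of width $r$ can be reproduced from at most $r+1$ queries, on sets of size at most $r$. The procedure for doing so depends only on $\mathcal R$.

*Proof:* Number all pairs $(\rho,V)$ occurring in $\mathcal R$ by $j=1,\dots,J$, in an order along which $\rho$ is nondecreasing. Let $V_j$ be the set in pair $j$. For a given ranking, let $j(S)$ be the number of $(\rho(S),V(S))$.

By (R1)–(R3), the sets $B(S)$, $S$ and $I\setminus V(S)$ have the same number. Applying (R3) to a subset of $I\setminus V(S)$ gives
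$$S'\cap V(S)=\emptyset\ \Longrightarrow\ j(S')\le j(S). \tag{3.1}$$

For a number $j=j(S)$ occurring in the ranking, put $\psi_j(x)=\|x-\frac12 1_{B(S)}\|^2$ if $V_j=\emptyset$ or if all members of $\mathcal R$ are nondegenerate. Otherwise put $\psi_j=0$. This does not depend on the choice of $S$. In the first case this is (R4), and in the second $B(S)=B(I\setminus V_j)$. Define
$$c_j=(4n)^{-j},\qquad a_j(x)=c_j-x(V_j),\qquad \varphi_j=a_j+\eta\psi_j,\qquad \varphi=\max_j\varphi_j, \tag{3.2}$$
the maximum being over the numbers occurring in the ranking. Choose $\eta,\delta>0$, depending only on $n$ and $J$, so that
$$|\varphi_j(x')-a_j(x)|<c_J/4\quad\text{whenever } x\in X,\ \|x'-x\|\le\delta . \tag{3.3}$$
Let $f$ be the convolution of $\varphi$ with a fixed smooth symmetric probability density supported in the ball of radius $\delta/2$. Then $f$ is smooth and convex.

Let $x\in X$ and $\|x'-x\|\le\delta$, and let $j$ attain the maximum in (3.2) at $x'$. We claim that
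$$j=j(S),\quad\text{where } S=\{k\mid x_k\ge c_j\}. \tag{3.4}$$
By (3.3), $a_j(x)>a_i(x)-c_J/2$ for every occurring $i$. If $i$ is the number of the support of $x$, then $a_i(x)=c_i\ge c_J$. Hence $a_j(x)>0$, that is, $x(V_j)<c_j$. Thus $S$ misses $V_j$, and $j(S)\le j$ by (3.1).

Suppose that $i=j(S)<j$. Since $V_i$ misses $S$, we have $x(V_i)\le nc_j$. Therefore
$$a_i(x)\ge 4nc_j-nc_j\ge a_j(x)+c_J,$$
a contradiction. This proves (3.4).

Take $x=z=\frac12 1_{B(S)}$. As every $c_j$ is less than $1/2$, (3.4) shows that $\varphi=\varphi_{j(S)}$ within distance $\delta$ of $z$. Near $z$, therefore, $f$ differs from $\varphi_{j(S)}$ by a known constant, and
$$\nabla f(z)=-1_{V(S)}. \tag{3.5}$$
This gradient vanishes on $S$, which proves (i). For $S=I$ it vanishes entirely and $f$ is strictly convex near $z$, which proves (ii). In case (iii) every $\varphi_j$ is $2\eta$-strongly convex, and so are $\varphi$ and $f$.

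A cycle of the first kind is thus determined by the answer for $S$. For a cycle of the second kind, (3.4) shows that $f$ near $x$ is determined by the answers for the sets $\{k\mid x_k\ge c\}$, $c>0$. There are at most $r+1$ such sets, each of size at most $r$. This proves (iv). □

*Corollary 3.1:* Let $r\ge d$, and let a ranking be drawn at random from $\mathcal R$. Suppose that every deterministic strategy making $T$ queries of size at most $r$ obtains an answer with $V=\emptyset$ with probability at most $\alpha$. If $Q(r+1)+1\le T$, then every method of width $r$ using at most $Q$ cycles succeeds with probability at most $\alpha$.

*Proof:* Fix the random choices of the method and reproduce its cycles by (iv). Then query $\{i\mid \hat x_i>1/4\}$, if this set has at most $r$ elements. If the method succeeds, the set is $B^*$, and $V(B^*)=\emptyset$ by (R2) and (R3). □

## 4. The staged construction

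Let $d$ be large, and put
$$L=\lfloor (d/6000)^{1/4}\rfloor,\qquad n=d+600L^3,\qquad r=d+560L^3, \tag{4.1}$$
$$N=2^L,\qquad g=16L^2,\qquad p=\frac1{4L},\qquad \varepsilon=\frac1{5L}. \tag{4.2}$$
Then $6000L^4\le n=O(L^4)$. It is convenient to describe a set $S$ by its *fixed set* $F=I\setminus S$. The condition $|S|\le r$ becomes $|F|\ge40L^3$.

There are $N$ *stages* $t=1,\dots,N$. Let $2^{\nu(t)}$ be the largest power of two dividing $t$. The *parent* of $t<N$ is $\pi(t)=t+2^{\nu(t)}$, as in the binary indexed tree of Fenwick [14]. The value of $\nu$ increases strictly from a stage to its parent, and every chain of parents ends at $N$. Put
$$w(t)=2g\,(L-\nu(t)).$$
Then
$$w(t)\ge w(\pi(t))+2g\quad(t<N),\qquad w(t)+2g\le 40L^3 . \tag{4.3}$$

The stages carry independent random data. Stage $t$ has an *exempt set* $E_t$, which contains each element of $I$ independently with probability $\varepsilon$. It also has a list of $M_t$ *keys*, where
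$$M_t=\lceil n(1-p)^{-w(t)}\rceil\quad(t<N),\qquad M_N=1 .$$
Each key contains each element of $I\setminus E_t$ independently with probability $p$.

*Definition 4.1:* A set $F$ *opens* $t$ if it is disjoint from some key of $t$. It *passes* $t$ if it opens $t$, or if $t<N$ and $F\setminus E_t$ passes $\pi(t)$. □

Equivalently, let $t=t_0,t_1,\dots$ be the chain of parents. Then $F$ passes $t$ if and only if, for some $i$, the set $F\setminus(E_{t_0}\cup\dots\cup E_{t_i})$ misses a key of $t_i$. The first such key for the least such $i$ is the *witness* of $F$ at $t$. Three facts are immediate.

(P1) If $F$ passes $t$, so does every subset of $F$.

(P2) $F$ passes $t$ if and only if $F\setminus E_t$ does.

(P3) If $F$ passes $\pi(t)$, it passes $t$.

*Definition 4.2:* The data are *regular* if both of the following hold.

(A) For every $t<N$, every set $F$ with $|F\setminus E_t|\le w(t)$ opens $t$.

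(B) For every $t$, and every union $W$ of at most $L$ keys from any stages, $|E_t\setminus W|\ge600L^3$. □

*Lemma 4.1:* The data are regular with probability tending to one as $d\to\infty$.

*Proof:* Given $E_t$, a set $F$ as in (A) misses each key with probability at least $(1-p)^{w(t)}$. It therefore fails to open $t$ with probability at most $e^{-n}$. Thus (A) fails with probability at most $N(2/e)^n$.

For (B), fix $t$ and the positions of the keys in their lists. Keys of stage $t$ miss $E_t$, and the other keys are independent of $E_t$. Hence the elements lie in $E_t\setminus W$ independently, each with probability at least $\varepsilon(1-Lp)=3\varepsilon/4$. The expected size is at least $900L^3$. By (A.1), the size is below $600L^3$ with probability at most $e^{-50L^3}$.

Since $-\ln(1-p)\le2p$, we have $\ln M_t\le\ln(2n)+g$. The number of choices of $t$ and of the keys is therefore at most $\exp(16L^3+O(L^2))$. Summing over them completes the proof. □

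The answer for $S=I\setminus F$ is defined as follows.

*Step 0.* If $F$ passes $N$, let $\rho=(N+1,0)$ and $V=\emptyset$, let $B$ be the key of stage $N$, and stop.

*Step 1.* Let $\tau$ be the first stage which $F$ does not pass. Put
$$V=F\setminus E_\tau,\qquad \rho=(\tau,-|V|). \tag{4.4}$$

*Step 2.* Let $W$ be the union of the witnesses of $F$ at the stages $a$ with $a<\tau\le\pi(a)$. Put
$$B=S\setminus(E_\tau\setminus W). \tag{4.5}$$

*Lemma 4.2:* For regular data, steps 0–2 define a ranking of dimension at most $d$.

*Proof:* (R1) is clear. By (P3), step 0 applies exactly when $F$ passes every stage. Enlarging $F$ cannot increase $\tau$, by (P1), and if $\tau$ is unchanged it can only enlarge $V$. This gives (R3).

In step 0, (R2) holds because both $I\setminus B$ and $\emptyset$ open $N$. Also $|B|\le n-|E_N|\le d$ by (B).

In step 1, the set $V$ passes all stages before $\tau$ by (P1), and does not pass $\tau$ by (P2). Hence $\rho(I\setminus V)=\rho(S)$. Moreover $V\ne\emptyset$, because the empty set opens every stage. This gives (R4).

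It remains to treat the set $B$ in (4.5). Its fixed set is $F'=F\cup(E_\tau\setminus W)$, which agrees with $F$ on $W$. So $F'$ passes every stage $a$ of step 2. Each $t<\tau$ has such an $a$ in its chain of parents, possibly $t$ itself. By (P3), $F'$ passes all $t<\tau$. Since $F'\setminus E_\tau=V$, the set $F'$ does not pass $\tau$, and $\rho(B)=\rho(S)$.

Finally, a stage $a$ of step 2 with $\nu(a)=\nu$ is a multiple of $2^\nu$ in the interval $[\tau-2^\nu,\tau)$. There is at most one for each $\nu=0,\dots,L-1$. Thus $W$ is a union of at most $L$ keys, and (B) gives $|B|\le n-600L^3=d$. □

We next show that a large set chosen without knowledge of a stage or its ancestors is unlikely to pass it. Put
$$\gamma=e^{-g/6}+2ne^{-4L}.$$

*Lemma 4.3:* Let $H$ be a nonrandom set with $|H|\ge w(t)+2g$. Then $H$ opens $t$ with probability at most $\gamma$. The probability that $H$ passes $t$, and that (A) holds at all stages in the chain of $t$, is at most $(L-\nu(t)+1)\gamma$.

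*Proof:* Take $H_0\subseteq H$ of size exactly $w(t)+2g$. By (4.3), the expected size of $H_0\cap E_t$ is at most $8L^2=g/2$. By (A.2) it exceeds $g$ with probability at most $e^{-g/6}$.

Otherwise $|H\setminus E_t|\ge w(t)+g$. In that case $H$ misses some key with probability at most
$$M_t(1-p)^{w(t)+g}\le 2ne^{-pg}=2ne^{-4L}.$$
This proves the first statement, and the second for $t=N$.

Let $t<N$, and condition on the data of stage $t$. If (A) holds at $t$ and $H$ does not open $t$, then
$$|H\setminus E_t|>w(t)\ge w(\pi(t))+2g .$$
The later stages are independent of stage $t$. The second statement follows by downward induction on $\nu(t)$, applied to $H\setminus E_t$ and $\pi(t)$. □

*Lemma 4.4:* Let $d$ be large, and let the data be conditioned to be regular. Every deterministic strategy making $N-1$ queries of size at most $r$ obtains an answer with $V=\emptyset$ with probability at most $2^{-L}$.

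*Proof:* We work first with unconditioned data. For $t\le q$, say that $F$ *passes $t$ within $q$* if it passes $t$ with a witness belonging to a stage at most $q$. This property, and the witness, depend only on stages $1,\dots,q$.

Consider a modified game. The $q$-th query $F_q$ is answered by steps 1 and 2, with $\tau$ replaced by the first stage $\tau_q\le q$ which $F_q$ does not pass within $q$. If there is no such stage, an arbitrary fixed answer is given. The $q$-th modified answer depends only on stages $1,\dots,q$. Hence $F_q$ depends only on stages $1,\dots,q-1$.

Call query $q$ *bad* if $\tau_q$ does not exist, or if $F_q$ passes $\tau_q$. If query $q$ is not bad, $\tau_q$ is the true first stage not passed, and the witnesses used are the true ones. The modified answer is then the true answer, and it has $V\neq\emptyset$. It suffices to bound the probability of a bad query.

If $\tau_q$ does not exist, then $F_q$ opens $q$, because $\pi(q)>q$. Now $F_q$ is independent of stage $q$, and $|F_q|\ge40L^3\ge w(q)+2g$. By *lemma 4.3* this event has probability at most $\gamma$.

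Suppose that $\tau_q$ exists, and condition on stages $1,\dots,q$. Let $\tau_q=t_0,\dots,t_i=a$ be the part of its chain which does not exceed $q$, and put
$$H=F_q\setminus(E_{t_0}\cup\dots\cup E_{t_i}).$$
The set $H$ does not open $a$. If (A) holds at $a$, then $|H|>w(a)\ge w(\pi(a))+2g$. Further, $F_q$ passes $\tau_q$ only if $H$ passes $\pi(a)$. All stages in the chain of $\pi(a)$ exceed $q$, so *lemma 4.3* applies. The probability that $F_q$ passes $\tau_q$ and (A) holds is at most $(L+1)\gamma$.

Thus the probability that the data are regular and some query is bad is at most $N(L+2)\gamma$. By *lemma 4.1*, conditioning on regularity at most doubles this. Since $n=O(L^4)$, the result is at most $2^{-L}$ for large $L$. □

*Theorem 4.1:* Let $d$ be sufficiently large, and let $L,n,r$ be given by (4.1). There is a probability distribution on $d$-sparse problems *P* in $n$ variables, with prescribed solutions of the restricted problems, such that every method of width $r$ using at most $2^{L/2}$ cycles succeeds with probability at most $2^{-L}$.

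*Proof:* Apply *corollary 3.1* to the rankings given by regular data, using *lemmas 4.2* and *4.4*. For large $L$ we have $2^{L/2}(r+1)+1\le N-1$. □

## 5. Minimization of strongly convex functions

The rankings of section 4 are degenerate, since many different keys may serve as a witness. This cannot in general be cured by perturbation, because removing degeneracy from an LP-type problem may increase its dimension (Matoušek [15]). We therefore give a second construction. Its bound is smaller, but it allows wider methods. Apart from $d$, $r$ and $n$, the symbols of this section are independent of those in section 4.

Let $d\le r\le d^{1.01}$ and $n=4r$, and put
$$\Lambda=128\,\frac rd\,\ln d,\qquad h=\Big\lfloor\frac{\ln d}{4\ln\Lambda}\Big\rfloor,\qquad m=\Big\lfloor\frac d{\ln d}\Big\rfloor,\qquad \theta=\lceil\ln^4d\rceil . \tag{5.1}$$
Starting from $w_0=m/4$ and $T_0=1$, define for $0\le j<h$
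$$k_j=\lceil 2\theta n/w_j\rceil,\qquad s_j=\lfloor m/(2k_j)\rfloor,\qquad w_{j+1}=s_j\theta,\qquad T_{j+1}=s_jT_j . \tag{5.2}$$

For large $d$ we have $h\ge12$ and $(h+1)m\le d$. By induction on $j$,
$$w_j/\Lambda\le w_{j+1}\le m/4,\qquad s_j\ge\sqrt d . \tag{5.3}$$
Indeed, $2\theta\le k_j\le4\theta n/w_j$ and $m/(16n)\ge1/\Lambda$. Hence
$$\frac m{2k_j}\ge\frac{2w_j}{\Lambda\theta}\ge\frac{2w_0d^{-1/4}}{\theta}\ge2\sqrt d ,$$
and rounding down loses at most a factor of two.

The rankings below are described by a vector $\rho(S)$ and an *examined set* $C(S)$ with two properties.

(N1) If $S'$ agrees with $S$ on $C(S)$, then $C(S')=C(S)$ and $\rho(S')=\rho(S)$.

(N2) If $S'\subseteq S$ then $\rho(S')\le\rho(S)$, with equality only if $S'$ agrees with $S$ on $C(S)$.

Given these, $B(S)=S\cap C(S)$ and $V(S)=C(S)\setminus S$ define a nondegenerate ranking. Condition (R4) holds because a set with $V(S)=\emptyset$ agrees with the whole ground set on $C(S)$.

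*Definition 5.1:* A random ranking of *level* $j$ on a ground set $G\subseteq I$, with $|G|\ge3r+jm$, is defined recursively.

For level 0, choose a uniformly random $m$-subset $A$ of $G$. Put $C(S)=A$ and $\rho(S)=|S\cap A|$.

For level $j+1$, form a rooted tree. Each node has a ground set $G'$ and a *budget* $b$. The root has ground set $G$ and budget $2s_j$. A node with $b\ge1$ carries:

- a uniformly random sequence $K_1,\dots,K_b$ of disjoint $k_j$-subsets of $G'$, its *keys*;
- an independent random ranking $(\rho',C')$ of level $j$ on $G'$, its *inner ranking*.

For each $l\le b$ and each subset $Y$ of $U_l=K_1\cup\dots\cup K_l$, the node has a child $(l,Y)$, with ground set $G'\setminus U_l$ and budget $b-l$. Every node uses fresh random choices.

A set *spoils* a key if it contains at least $\theta$ of the key's elements. For $S\subseteq G$, the vector $\rho$ and the set $C$ are computed as follows.

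*Step 0.* Start at the root, with $C=\emptyset$ and $\rho$ empty.

*Step 1.* If $b=0$, stop.

*Step 2.* If $G\setminus S$ spoils all keys of the node, go to step 3. Otherwise let $K_l$ be the first key which it does not spoil. Add $U_l$ to $C$ and append $(-l,|S\cap U_l|)$ to $\rho$. Move to the child $(l,S\cap U_l)$ and go to step 1.

*Step 3.* Obtain $(\rho',C')$ for $S\cap G'$ from the inner ranking. Add $C'$ to $C$ and append $(-b-1,\rho')$ to $\rho$. If $V'=C'\setminus S$ spoils all keys of the node, stop.

*Step 4.* Add $U_b$ to $C$, append $|S\cap U_b|$ to $\rho$, and stop.

Finally $\rho$ is padded with zeros to a length depending only on the level. □

At most $2s_jk_j\le m$ elements are removed along any path of the tree. Hence each $G'$ is large enough for its keys and its inner ranking.

*Lemma 5.1:* A ranking of level $j$ satisfies (N1) and (N2), and $|C(S)|\le(j+1)m$. At level $j+1$, if the computation stops at a node of depth $i$, then $|V(S)|\ge(2s_j-i)\theta$.

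*Proof:* Level 0 is clear, so consider level $j+1$. The keys examined at earlier nodes, together with all keys of the last node, are $2s_j$ disjoint sets of total size at most $m$. The rest of $C(S)$ comes from one inner ranking. This gives the bound on $|C(S)|$.

Among these keys, $V(S)$ spoils all but one at each earlier node. It spoils all those of the last node, by step 3 or step 4. This gives the bound on $|V(S)|$.

For (N1), let $S'$ agree with $S$ on $C(S)$. It makes the same moves from node to node. At the last node, if $b\ge1$, it has the same inner answer by induction. Either $V'$ spoils all keys there, and $V'\subseteq G\setminus S'$, or $S'$ agrees with $S$ on all these keys. In both cases $G\setminus S'$ spoils them all, and the computation for $S'$ ends as it does for $S$.

For (N2), let $S'\subseteq S$ reach a common node with $b\ge1$, the vectors being equal so far. Write $l=b+1$ when step 2 leads to step 3. Then $l(S')\ge l(S)$, and strict inequality gives $\rho(S')<\rho(S)$.

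If $l(S')=l(S)=l\le b$, then $|S'\cap U_l|\le|S\cap U_l|$. Equality means that the sets agree on $U_l$ and move to the same child, where the argument is repeated.

If $l(S')=l(S)=b+1$, the inner vectors are in the right order by induction. Equality means that the sets agree on $C'$ and have the same $V'$. Then both stop, or both execute step 4, where the counts are compared as before. □

*Lemma 5.2:* Let $d$ be large. Put $\alpha_0=e^{-\theta/4}$ and $\alpha_{j+1}=3T_{j+1}^2\alpha_j$. A deterministic strategy making $T_j$ queries of size at most $r$ to a random ranking of level $j\le h$ obtains an answer with $|V|<w_j$ with probability at most $\alpha_j$.

*Proof:* At level 0 the single query is independent of $A$, and $|G|\ge3r$. The expected size of $V$ is at least $m/2$. By (A.1), $|V|<m/4$ has probability at most $e^{-m/16}\le\alpha_0$.

For level $j+1$, consider a modified game. The first $T_j$ queries which arrive at a node with $b\ge1$ go directly to step 3 and stop there, the keys of the node not being consulted. Later arrivals follow the true procedure.

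Say that the node *fails* if one of these first $T_j$ inner answers $V'$ does not spoil all its keys. If no node fails, the modified answers are the true ones, because $V'\subseteq G\setminus S$.

In the modified game a query reaches depth $i$ only after each of the $i$ nodes above it has stopped $T_j$ queries. Hence none of the $T_{j+1}=s_jT_j$ queries goes deeper than $s_j$. If no node fails, *lemma 5.1* gives $|V|\ge s_j\theta=w_{j+1}$ for every answer.

Each query visits at most one new node, so at most $T_{j+1}$ nodes are visited. Consider the first arrival at one of them, and condition on all random choices outside its subtree. Its inner ranking and its keys have not yet been used.

The first $T_j$ queries to the inner ranking then come from a deterministic strategy. Except with probability $\alpha_j$, all their answers have $|V'|\ge w_j$. These answers are independent of the keys. A set of size at least $w_j$ has expected intersection at least $w_jk_j/n\ge2\theta$ with each key. By (A.1), it fails to spoil a given key with probability at most $e^{-\theta/4}$.

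The probability that some node fails is therefore at most
$$T_{j+1}\big(\alpha_j+2s_jT_je^{-\theta/4}\big)\le3T_{j+1}^2\alpha_j .\qquad\square$$

*Theorem 5.1:* Let $d$ be sufficiently large and $d\le r\le d^{1.01}$. There is a probability distribution on $d$-sparse problems *P* in $4r$ variables, with $f$ smooth and strongly convex, such that every method of width $r$ using at most
$$\exp\left(\frac{\ln^2d}{20\,\ln\big(128\,(r/d)\ln d\big)}\right) \tag{5.4}$$
cycles succeeds with probability at most $1/d$.

*Proof:* Take a random ranking of level $h$ on $I$. This is allowed, since $n=4r\ge3r+hm$. By *lemma 5.1* it is nondegenerate, of dimension at most $(h+1)m\le d$.

By (5.2) and (5.3), $d^{h/2}\le T_h\le d^h$. Since $h\le\ln d$, for large $d$
$$\alpha_h\le(3d^{2h})^he^{-\theta/4}\le1/d .$$
An answer with $V=\emptyset$ has $|V|<w_h$, so *lemma 5.2* supplies the hypothesis of *corollary 3.1*.

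As $h\ge12$, the value $Q=d^{h/4}$ satisfies $Q(r+1)+1\le T_h$. Also $h\ge\ln d/(5\ln\Lambda)$, so $Q$ is at least (5.4). Strong convexity is part (iii) of *theorem 3.1*. □

For $r=O(d)$ the bound (5.4) is $d^{\Omega(\log d/\log\log d)}$. It is superpolynomial whenever $r=d^{1+o(1)}$.

## 6. Computational aspects

An *LP-type problem* [4, 7] is a monotone function $\rho$ from the subsets of a finite set to a linearly ordered set, with one further property. If $S'\subseteq S$ and $\rho(S')=\rho(S)$, then adding an element raises $\rho(S')$ if and only if it raises $\rho(S)$.

A *basis* of $S$ is a minimal subset with the same value. The *dimension* is the largest size of a basis. An algorithm must find a basis of the whole set. Its *primitive operations* are to evaluate $\rho$ on a basis, to test whether an element raises that value, and to compute a basis of a basis with one element added.

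*Corollary 6.1:* Consider randomized algorithms which solve, with probability at least $1/2$, every LP-type problem of dimension at most $d$ on $O(d)$ elements. Every such algorithm needs $2^{\Omega(d^{1/4})}$ primitive operations in the worst case. If it is required to solve only problems in which every set has a unique basis, it still needs $d^{\Omega(\log d/\log\log d)}$.

*Proof:* Consider a ranking. If $i\notin V(S)$, then $\rho(S\cup\{i\})=\rho(S)$ by (R2) and (R3). If $i\in V(S)$, equality would give $i\in V(S\cup\{i\})$, contrary to (R1). So $V(S)$ is the set of elements which raise $\rho(S)$.

By (R3), $\rho$ is therefore an LP-type problem, and by (R2) its dimension is at most $d$. For a nondegenerate ranking, $B(S)$ is the only basis of $S$.

Each primitive operation can be reproduced by at most $d+2$ queries of size at most $d+1$, a basis being found by trying to delete the elements one at a time. A basis of the whole set has $V=\emptyset$. The two bounds now follow from *lemma 4.4*, and from *lemma 5.2* with $r=d+1$. □

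Together with the upper bounds of [7, 8], this shows that the randomized complexity of these problems is $\exp(d^{\Theta(1)})$. The exponent of $d$ lies between $1/4$ and $1/2$, up to logarithmic factors.

*Remark 6.1:* By (3.5), the solution returned for *MEP*$(S)$ also minimizes $f$ over the whole subspace $\{x\mid x_i=0,\ i\notin S\}$. Both theorems therefore apply equally to methods of width $r$ which ignore the inactive inequalities during a cycle.

*Remark 6.2:* The functions (3.2) are extremely ill-conditioned and are given only as black boxes. The theorems concern locating the solution, or its set of active constraints. They say nothing about reaching a moderate error in function value, or about methods which evaluate $f$ at infeasible points or at points with more than $r$ positive components.

Nor do they bound the cost of explicitly given linear programs, for which a strongly polynomial algorithm has recently been announced [16]. *Corollary 6.1* shows that no polynomial bound of that kind can follow from the LP-type axioms and primitives alone.

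Three questions are left open: the exact exponent in *corollary 6.1*, whether a bound $\exp(d^{\Omega(1)})$ holds for strongly convex objectives, and the least width between $d^{1+o(1)}$ and $6d^2$ at which polynomially many cycles suffice.

## Appendix 1

*Tail estimates*

Let $Z$ be a sum of independent indicator variables, or the size of the intersection of a given set with a uniformly random subset of given size. For $0<a<1$,
$$\mathbb E Z\ge\mu\ \Longrightarrow\ \Pr[Z\le(1-a)\mu]\le e^{-a^2\mu/2}, \tag{A.1}$$
$$\mathbb E Z\le\mu\ \Longrightarrow\ \Pr[Z\ge2\mu]\le e^{-\mu/3}. \tag{A.2}$$
These are the usual Chernoff–Hoeffding bounds; see [17, section 2.1].
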